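\documentclass[10pt]{amsart}
\usepackage{amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The threshold $7/6$ in bilinear stabilization]{Saturation of decay rates for
bilinear feedback under weak observability: the regularity threshold $7/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the system $y'=Ay+p(t)By$, with $A$ skew-adjoint and $B$ bounded,
self-adjoint and nonnegative, closed by the quadratic or the normalized feedback. Weak
observability inequalities give decay rates for data in $D(A)$. We ask whether smoother
data decay faster, as they do under a constant control. We prove that regularity of
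order $s\in[1,7/6]$, with a natural compatibility condition, is propagated uniformly in
time and improves the rate accordingly. For every $s>7/6$, both conclusions fail for
some abstract weakly observable system. In particular, under observability with
exponential cost, the energy of smooth solutions is $O((\ln t)^{-7/3})$, and there are a
system and a datum in $D(A^\infty)$ for which the exponent $7/3$ cannot be increased.
The positive result is applied to wave and Schr\"odinger equations.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A bilinear system is steered through a coefficient of the equation rather than through a
source term. The model studied here is
\begin{equation}\label{sys}
y'(t)=Ay(t)+p(t)By(t),\qquad y(0)=y_0,
\end{equation}
in a Hilbert space $H$. The operator $A$ is skew-adjoint and generates the group $S(t)$,
the operator $B$ is bounded, self-adjoint and nonnegative, and $p$ is a real control.
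Since $\frac12\frac{d}{dt}\|y\|^2=p\,\langle By,y\rangle$, each of the feedback laws
\begin{equation}\label{pr}
p_r(t)=-\frac{\langle By(t),y(t)\rangle}{\|y(t)\|^r},\qquad 0\le r\le2,
\end{equation}
dissipates energy. The law $p_0$ is called quadratic and $p_2$ normalized.

Weak stabilization by $p_0$ goes back to Ball and Slemrod \cite{BS}. Under exact
observability, $p_0$ gives $\|y(t)\|=O(t^{-1/2})$ \cite{Be} and $p_2$ gives exponential
decay \cite{Ou}. Ammari and Ouzahra \cite{AO} allowed the observability constant to
deteriorate with the frequency, and obtained polynomial and logarithmic rates for
$y_0\in D(A)$. For the wave equation without geometric control, their bound is
$\|y(t)\|^2=O((\ln t)^{-2})$. Weak observability has also been used for linear damping
\cite{AT,CPSST} and for monotone nonlinear damping \cite{ABE,PS}.

These nonlinear results all stop at $D(A)$, because monotonicity controls one time
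derivative of the solution. The constant control $p=-1$ has no such limitation. The
semigroup $e^{t(A-B)}$ commutes with its generator, so a polynomial or logarithmic rate
on $D(A)$ gives the $n$th power of that rate on $D((A-B)^n)$. This leads to a question
that we have not found in the literature:
\begin{center}
\emph{Under the feedback $p_r$, do smoother initial data decay faster?}
\end{center}

We show that, in the above class of systems, the gain continues exactly up to order
$7/6$, whatever the value of $r\in[0,2]$. For $1\le s\le7/6$ and compatible data, the
norm of order $s$ stays bounded and the decay rate improves (Theorem \ref{pos}). Thus
$(\ln t)^{-2}$ becomes $(\ln t)^{-7/3}$. For $s>7/6$ both conclusions can fail (Theorem
\ref{neg}). In the logarithmic case the rate saturates: we construct a system, and a datum
in $D(A^n)$ for all $n$, whose energy is not $O((\ln t)^{-7/3-\eps})$ for any $\eps>0$.
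The constant control drives the same datum to zero faster than every power of $1/\ln t$.

The reason is that the feedback generates harmonics. It can transfer a fraction of order
$M^{-7/3}$ of the energy of a slow oscillation to frequencies $M$ times higher, where
observation is much weaker. We borrow this point of view from circuit theory, where Page
\cite{Pa} bounded by $M^{-2}$ the efficiency of harmonic generation by monotone
resistors.

Our counterexamples are abstract, and we do not know whether saturation occurs for the
wave equation. Nor do we determine the best rate for infinitely smooth data under a fixed
polynomial observability inequality.

Section 2 contains the two theorems and their proofs. Section 3 applies the first one to
wave and Schr\"odinger equations.

\section{Stabilization results and decay estimates}

We take $H$ real; a complex space is regarded as a real one, with the real part of its
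inner product. Throughout, $r\in[0,2]$ is fixed and
\begin{enumerate}
\item[(i)] $A$ is skew-adjoint,
\item[(ii)] $B$ is bounded, self-adjoint and nonnegative.
\end{enumerate}
Let $\Lambda=(I-A^2)^{1/2}$, $\|z\|_s=\|\Lambda^sz\|$, and $H_s=D(\Lambda^s)$ for
$s\ge0$. The weak observability inequalities that we use have the form
\begin{equation}\label{obs}
\int_0^T\langle BS(t)z,S(t)z\rangle\,dt\ge\delta\,\|z\|^2\,
\Phi\Big(\frac{\|z\|_1}{\|z\|}\Big),\qquad z\in D(A)\setminus\{0\},
\end{equation}
with $T,\delta>0$ and one of the following functions:
\begin{enumerate}
\item[(P)] $\Phi(\xi)=\xi^{-2k}$, with $k>0$;
\item[(E)] $\Phi(\xi)=\exp(-c\,\xi^\alpha)$, with $c>0$ and $0<\alpha\le1$.
\end{enumerate}
The hypothesis of \cite{AO} with interpolation exponent $\theta$ implies (P) with
$k=(1-\theta)/\theta$. The logarithmic examples of \cite{AO} correspond to (E) with
$\alpha=1$. We define the \emph{rate of order $s$} by
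$$
\mathcal R_s(t)=(1+t)^{-\frac{s}{(2-r)s+4k}}\ \text{ in case (P)},\qquad
\mathcal R_s(t)=\big(\ln(2+t)\big)^{-s/\alpha}\ \text{ in case (E)}.
$$

With $g=-p_r$ and $F_r(z)=-\|z\|^{-r}\langle Bz,z\rangle Bz$, the closed loop is
\begin{equation}\label{loop}
y'=Ay+F_r(y)=Ay-g(t)By,\qquad y(0)=y_0\ne0.
\end{equation}
The map $F_r$ is $C^1$ away from $0$, and along a solution
\begin{equation}\label{gain}
0\le g\le\|B\|\,\|y_0\|^{2-r},\qquad g^2=-\|y\|^{1-r}\frac{d}{dt}\|y\|.
\end{equation}
Hence there is a unique global mild solution, and it never vanishes. It is a classical
$C^1$ solution if $y_0\in D(A)$ \cite[Section 6.1]{Pz}.

For $s\ge1$ and $z\in D(A)\setminus\{0\}$, we measure regularity by
$$
[z]_s=\|z\|+\|Az+F_r(z)\|_{s-1}\in(0,\infty].
$$
Thus $[y(t)]_s=\|y(t)\|+\|y'(t)\|_{s-1}$, and $[y_0]_s<\infty$ is the compatibility
condition of order $s$. On bounded subsets of $H$ we have $[z]_1\asymp\|z\|_1$. We also
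have $[z]_s\asymp\|z\|_s$ there if $B\in\mathcal L(H_1,H_{s-1})$.

\subsection{Preliminary}

The first lemma turns a uniform bound into a decay rate. For $s=1$ this is the argument
of \cite{AO}.

\begin{lem}\label{decay}
Assume \eqref{obs} with {\rm(P)} or {\rm(E)}, and let $s\ge1$, $R>0$. There is $C>0$
such that every solution of \eqref{loop} with $\sup_t[y(t)]_s\le R$ satisfies
$\|y(t)\|\le C\mathcal R_s(t)$ for $t\ge0$.
\end{lem}

\begin{proof}
Put $w=B^{1/2}y$ and $E=\|y\|^2$, so that $E'=-2E^{-r/2}\|w\|^4$. Since $g$ is bounded,
Duhamel's formula gives $\|y(t+\tau)-S(\tau)y(t)\|^2\le C\int_t^{t+T}\|w\|^2$ for
$0\le\tau\le T$. Therefore
$$
\Big(\int_0^T\|B^{1/2}S(\tau)y(t)\|^2d\tau\Big)^2\le C\int_t^{t+T}\|w\|^4
\le CE(t)^{r/2}\big(E(t)-E(t+T)\big).
$$
Next, $\|y'\|_{-1}\le C\|y\|$ and $\|y'\|\le\|y'\|_{-1}^{1-1/s}\|y'\|_{s-1}^{1/s}$. Hence
$\|y\|_1/\|y\|\le CE^{-1/(2s)}$, and \eqref{obs} yields
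$$
E(t)-E(t+T)\ge C^{-1}E(t)^{2-r/2}\,\Phi\big(CE(t)^{-1/(2s)}\big)^2 .
$$
So the time spent in $\{\eps\le E\le2\eps\}$ is at most
$T+C\eps^{r/2-1}\Phi(C\eps^{-1/(2s)})^{-2}$. Summing over $\eps=2^nE(t)\le R^2$,
$n\ge0$, we obtain $t\le CE(t)^{-(1-r/2+2k/s)}$ in case (P), and
$t\le C\exp(CE(t)^{-\alpha/(2s)})$ in case (E).
\end{proof}

The second lemma is the tool that replaces monotonicity. It is a weighted, local
inequality of Stroock--Varopoulos type at order $2+\sigma$. Some restriction on the order
is needed, since Li and Sire \cite[Theorem 2.1]{LS} showed that $\int w^3w''''$ can be
negative. Write $\delta_hf(t)=f(t+h)-f(t)$ and, for $w,v\in H$,
$$
\phi(w)=\|w\|^2w,\qquad
Q(w,v)=\langle\phi'(w)v,v\rangle=\|w\|^2\|v\|^2+2\langle w,v\rangle^2 .
$$

\begin{lem}\label{cross}
There is a function $G$ on $H\times H$ with the following properties.
\begin{enumerate}
\item[(a)] $0\le G\le CQ$.
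\item[(b)] For $0<\sigma\le1/3$,
$$
\int_0^\infty\big(G(w,hv)-h^2Q(w,v)\big)\frac{dh}{h^{3+\sigma}}\le0,
$$
and the integral of the absolute value is at most
$C_\sigma\|w\|^{2-\sigma}\|v\|^{2+\sigma}$.
\item[(c)] If $w\in C^1([0,\infty);H)$, $\kappa\ge0$ is nondecreasing and $t,h>0$, then
$$
\int_0^t\kappa\,\langle\delta_h\phi(w),\delta_hw\rangle\,d\tau
\le\int_0^{t+h}\kappa\,G(w,hw')\,d\tau .
$$
\end{enumerate}
\end{lem}

\begin{proof}
{\it The scalar case.} Let $H=\R$, and let $\psi(u)=u^{1/3}$ be the real cube root. For
$\rho\ge0$ put
\begin{align*}
\Gamma(u,\rho)&=\iint_{a<u<b}\big(\psi'(a)+\psi'(b)\big)
\Big(\frac{\rho}{b-a}-1\Big)_+da\,db\\
&=\int_0^\rho(\rho-\xi)\,\frac{\psi(u+\xi)-\psi(u-\xi)}{\xi}\,d\xi,
\end{align*}
and let $G(w,v)=\Gamma(w^3,3w^2|v|)$. Both $G$ and $Q=3w^2v^2$ vanish at $w=0$, and
$G(w,v)=w^4G(1,v/w)$ otherwise. So it suffices to prove (a) and (b) for $w=1$. We have
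$$
G(1,v)-Q(1,v)=\int_0^{3|v|}(3|v|-\xi)\beta(\xi)\,d\xi,\qquad
\beta(\xi)=\frac{\psi(1+\xi)-\psi(1-\xi)}{\xi}-\frac23 .
$$
The function $\beta$ is bounded, and is $O(\xi^2)$ at $0$. This gives (a) and the
absolute bound in (b). By Fubini's theorem, the integral in (b) is a nonnegative multiple
of $\int_0^\infty\beta(\xi)\xi^{-1-\sigma}d\xi$. We integrate by parts and then
substitute $x\mapsto1/x$ on $|x|>1$, as in the classical computation for Riesz kernels:
$$
3(1+\sigma)\int_0^\infty\frac{\beta(\xi)}{\xi^{1+\sigma}}\,d\xi
=\int_\R\frac{|x|^{-2/3}-1}{|1-x|^{1+\sigma}}\,dx
=\int_{-1}^1\frac{(|x|^{-2/3}-1)(1-|x|^{\sigma-1/3})}{|1-x|^{1+\sigma}}\,dx .
$$
This is nonpositive for $\sigma\le1/3$, which proves (b).

We prove (c) for absolutely continuous $w$. Let $u=w^3$. The product
$\delta_hu(\tau)\,\delta_hw(\tau)$ is the integral of $\psi'(a)+\psi'(b)$ over the pairs
$a<b$ lying between $u(\tau)$ and $u(\tau+h)$. Fix $a<b$, and let $\mathcal T$ be the set
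of $\tau\in[0,t]$ for which $a,b$ lie between these two values.

Call $(t_1,t_2)\subset[0,t+h]$ a crossing if $a<u<b$ on it and
$\{u(t_1),u(t_2)\}=\{a,b\}$. Distinct crossings are disjoint, and
$\int_{t_1}^{t_2}|u'|\ge b-a$ on each. If $\tau\in\mathcal T$, then $[\tau,\tau+h]$
contains a crossing, for which $t_2-h\le\tau\le t_1$. Since $\kappa$ is nondecreasing,
$$
\int_{\mathcal T}\kappa\le\sum_{\rm crossings}\kappa(t_1)\big(h-(t_2-t_1)\big)_+
\le\int_0^{t+h}\kappa\,{\bf 1}_{\{a<u<b\}}\Big(\frac{h|u'|}{b-a}-1\Big)_+d\tau .
$$
Integration against $(\psi'(a)+\psi'(b))\,da\,db$ gives (c).

{\it The general case.} We use the Gaussian averaging of Marcinkiewicz and Zygmund. Let
$X$ be an isonormal Gaussian process on $H$, and set
$G(w,v)=\frac13\mathbb E\,G_\R(X(w),X(v))$, where $G_\R$ is the scalar function above.
One has
$$
\mathbb E\,X(w)^3X(v)=3\langle\phi(w),v\rangle,\qquad
\mathbb E\,X(w)^2X(v)^2=Q(w,v).
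$$
If $w(\cdot)$ is $C^1$, then $X(w(\cdot))$ has a version with absolutely continuous paths
and derivative $X(w'(\cdot))$. The three properties follow by taking expectations.
\end{proof}

\subsection{The case of regularity at most $7/6$}

\begin{thm}\label{pos}
Suppose that {\rm(i)} and {\rm(ii)} hold, and let $r\in[0,2]$, $1\le s\le7/6$ and $R>0$.
There is $C>0$ such that the following holds whenever $[y_0]_s\le R$.
\begin{enumerate}
\item The solution of \eqref{loop} satisfies $[y(t)]_s\le C\,[y_0]_s$ for all $t\ge0$.
\item If \eqref{obs} holds with {\rm(P)} or {\rm(E)}, then
$\|y(t)\|\le C\,\mathcal R_s(t)$ for all $t\ge0$.
\end{enumerate}
\end{thm}

\begin{rem}
These uniform rates cannot be improved. Take $B=\Phi(\Lambda)$, and suppose that
$\Lambda$ has arbitrarily large eigenvalues $\lambda$. An eigenvector of norm
$\lambda^{-s}$ needs a time of order $\lambda^{(2-r)s}\Phi(\lambda)^{-2}$ to lose half of
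its norm. For $s=1$ and $r=0$, case {\rm(P)} gives the energy exponent
$\theta/(2-\theta)$ of \cite{AO}. For $s=1$ and $r=2$ it gives $\theta/(2-2\theta)$, so
the exponent $\theta/(1-\theta)$ printed in the arXiv version of \cite{AO} has to be
halved.
\end{rem}

\begin{proof}
The second assertion follows from the first and Lemma \ref{decay}. To prove the first,
put
$$
w=B^{1/2}y,\quad E=\|y\|^2,\quad\kappa=E^{-r/2},\quad f=\kappa\phi(w),\quad
P=\tfrac14\|w\|^4,
$$
and write $Q$ for $Q(w,w')$. Then $y'=Ay-B^{1/2}f$, $E'=-8\kappa P$ and
$\kappa'=4r\kappa^2P/E$. With constants depending only on $\|B\|$ and $R$, we have
\begin{equation}\label{elem}
\|w\|^2\le CE,\quad \kappa E\le C,\quad |E'|\le CE,\quad0\le\kappa'\le C\kappa,\quad
|P'|\le\|w\|^2Q^{1/2}.
\end{equation}

{\it Step 1: the case $s=1$.} The function $y'$ is the mild solution of
$z'=Az-B^{1/2}f'$. Hence
$$
\frac12\frac{d}{dt}\|y'\|^2=-\langle f',w'\rangle=-\kappa Q-\kappa'P'
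\le-\frac12\kappa Q+C\kappa P .
$$
Let $D=\kappa(Q+P)$. Since $\int_0^\infty\kappa P\le\|y_0\|^2/8$ and
$\kappa\|w\|^2\le C$, we obtain
\begin{equation}\label{H1}
\sup_{t\ge0}\big(\|y'\|^2+\|f'\|^2+D\big)+\int_0^\infty D\,dt\le C\,[y_0]_1^2 .
\end{equation}

{\it Step 2: a functional of order $s$.} Now let $\sigma=2(s-1)\in(0,1/3]$. For $0<h\le1$
define
$$
V_h(t)=h\int_t^{t+h}\|y'\|^2-\|\delta_hy(t)\|^2
=\frac12\int_0^h\!\!\int_0^h\|y'(t+a)-y'(t+b)\|^2\,da\,db .
$$
By \eqref{H1}, $\|y'(t+a)-S(a)y'(t)\|\le Ca\,[y_0]_1$. So replacing $y'(t+\cdot)$ by
$S(\cdot)y'(t)$ in the double integral changes $V_h^{1/2}$ by at most $Ch^2[y_0]_1$. After
this replacement, $V_h$ is a quadratic form in $y'(t)$ with spectral multiplier
$$
h^2-4\xi^{-2}\sin^2(h\xi/2)\asymp h^2\min(1,h^2\xi^2).
$$
It follows that, uniformly in $t$,
\begin{equation}\label{equiv}
[y_0]_1^2+\int_0^1V_h(t)\frac{dh}{h^{3+\sigma}}\asymp[y_0]_1^2+\|y'(t)\|_{s-1}^2 .
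\end{equation}

{\it Step 3: its evolution.} With $I=[t,t+h]$, we have
\begin{align*}
\tfrac12V_h'(t)&=\langle\delta_hf,\delta_hw\rangle-h\int_I\langle f',w'\rangle\\
&=\kappa(t)\langle\delta_h\phi(w),\delta_hw\rangle-h\int_I\kappa Q+R_1(t)+R_2(t),
\end{align*}
where
$$
R_1=\delta_h\kappa\,\big(\langle\phi(w(t+h)),\delta_hw\rangle-\delta_hP\big),\qquad
R_2=\iint_{I\times I}\big(\kappa'(b)-\kappa'(a)\big)P'(a)\,da\,db .
$$
By convexity, $\delta_hP\ge\langle\phi(w(t)),\delta_hw\rangle$. Thus
$R_1\le Ch\,\kappa(t)\langle\delta_h\phi(w),\delta_hw\rangle$, and Lemma \ref{cross}(a),
(c) gives $\int_0^tR_1\le Ch^3[y_0]_1^2$.

For $R_2$, we deduce from \eqref{elem} that
$$
|\kappa''|\le C\kappa^2E^{-1}(|P'|+P)\le C\kappa^{3/2}D^{1/2},\qquad
|P'|\le CE\kappa^{-1/2}D^{1/2}.
$$
On $I$ the functions $\kappa$ and $E$ vary by bounded factors, and $\kappa E\le C$. Hence
$$
|R_2|\le h\int_I|\kappa''|\int_I|P'|\le Ch^2\int_ID ,
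$$
and so $\int_0^t|R_2|\le Ch^3[y_0]_1^2$.

Finally, \eqref{H1} gives
$$
h\int_0^t\!\int_\tau^{\tau+h}\kappa Q\ge h^2\int_0^t\kappa Q-Ch^3[y_0]_1^2,\qquad
\int_t^{t+h}\kappa\,G(w,hw')\le Ch^3[y_0]_1^2 .
$$
Together with Lemma \ref{cross}(c), these estimates yield
$$
V_h(t)\le V_h(0)+2\int_0^t\kappa\,\big(G(w,hw')-h^2Q\big)\,d\tau+Ch^3[y_0]_1^2 .
$$
We integrate over $(0,1)$ against $h^{-3-\sigma}dh$. Lemma \ref{cross}(b) justifies
Fubini's theorem and, since $G\ge0$, shows that
$$
\int_0^1\big(G(w,hw')-h^2Q\big)\frac{dh}{h^{3+\sigma}}
\le\int_1^\infty h^2Q\,\frac{dh}{h^{3+\sigma}}=\frac Q\sigma .
$$
The first assertion now follows from \eqref{H1} and \eqref{equiv}.
\end{proof}

\subsection{The case of regularity above $7/6$}

\begin{thm}\label{neg}
Let $r\in[0,2]$.
\begin{enumerate}
\item Let $0<\alpha\le1$. There exist $H,A,B$ satisfying {\rm(i)}, {\rm(ii)} and
\eqref{obs} with {\rm(E)}, with $B$ bounded on every $H_m$, and a datum
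$y_0\in\bigcap_mH_m$, such that for every $s>7/6$
\begin{equation}\label{fail}
\limsup_{t\to\infty}\frac{\|y(t)\|}{\mathcal R_s(t)}=\infty,\qquad
\sup_{t\ge0}\|y(t)\|_s=\sup_{t\ge0}\,[y(t)]_s=\infty .
\end{equation}
\item Let $k>0$ and $m\ge s>7/6$, with $400\,m(m-s)\le k(s-7/6)$. There exist $H,A,B$
satisfying {\rm(i)}, {\rm(ii)} and \eqref{obs} with {\rm(P)}, with $B$ bounded on $H_m$,
and a datum $y_0\in H_m$, such that \eqref{fail} holds.
\end{enumerate}
\end{thm}

\begin{rem}
In the second assertion, $m=s$ is allowed for every $k>0$, and every $m\ge s$ is allowed
for large $k$. In the first, Theorem \ref{pos} gives $\|y(t)\|=O(\mathcal R_{7/6}(t))$,
so the decay exponent of this solution is determined exactly.

For the same system, the proof of Lemma \ref{decay} with $g\equiv1$ and $s=1$ gives
$\|e^{t(A-B)}(I-A+B)^{-1}\|\le C\mathcal R_1(t)$. Taking powers, we see that
$\|e^{t(A-B)}y_0\|=O((\ln t)^{-n})$ for every $n$.
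\end{rem}

The system will be a direct sum of frequency converters. Each consists of an oscillator
that feeds the nonlinearity, and of transport lines that carry the harmonics away. We
first describe one converter.

Let $N$ be a large integer and $J=N^{22}$. Let $\mathcal K$ be the space of real
functions in $L^2(\R,d\eta)$ with Fourier transform supported in $[-J,J]$. Let $\chi$ be
the orthogonal projection of ${\bf 1}_{[0,1]}$ on $\mathcal K$, so that $\|\chi\|\le1$.
The Fourier transform of $K(\tau)=\langle\chi(\cdot-\tau),\chi\rangle$ is
$4\xi^{-2}\sin^2(\xi/2){\bf 1}_{|\xi|\le J}$. Hence
\begin{equation}\label{K}
K(\tau)=(1-|\tau|)_++O(J^{-1}),\qquad\int_1^\infty K^2\le CJ^{-3}.
\end{equation}

We give $\T=\R/2\pi\mathbb Z$ its normalized measure. Let $\Pi_1$ and $\Pi_J$ be the
projections on the frequencies $|n|=1$ and $1\le|n|\le J$ in the variable $x\in\T$. Set
$$
X_N=\Pi_1L^2(\T;\R)\oplus\Pi_JL^2(\T;\mathcal K),\qquad v_0=(\sqrt2\sin x,0).
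$$
For $v=(q,Z)\in X_N$ define
$$
(Wv)(x)=N^{1/3}\langle Z(x),\chi\rangle,\qquad
\mathcal Av=\big(-\Pi_1Wv,\ -\partial_\eta Z+N^{1/3}q\,\chi\big).
$$
The operator $\mathcal A$ is skew-adjoint, commutes with $\partial_x$, and has norm at
most $2J$. Let $\ell_x\in X_N$ be given by $\langle v,\ell_x\rangle=(Wv)(x)$, so that
$\|\ell_x\|\le N^{1/3}(2J)^{1/2}\le J$. Put
$\mathcal F(x,v)=\langle v,\ell_x\rangle^3\ell_x$ and $\tau_0=1/16$.

\begin{lem}\label{conv}
There are absolute constants $N_0$ and $c_0\in(0,1)$ with the following property. Let
$N\ge N_0$ and $0<\tau_1\le\tau_0$. Let $\kappa\in C^1([0,\tau_1];[\frac12,4])$ be
nondecreasing, and let $x(\tau)=x_0+\nu\tau$ with $\nu\ge J^9$. Suppose that
$v\in C^1([0,\tau_1];X_N)$ satisfies
$$
\|v\|\le1,\qquad\|v(0)-v_0\|\le J^{-1},\qquad
\|\dot v-\mathcal Av+\kappa\,\mathcal F(x(\tau),v)\|\le J^{-1}.
$$
Then $\|v(\tau_1)\|\ge3/4$. If $\tau_1=\tau_0$, there are also a power of two
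$M\in[N^{1/2},N^3]$ and a unit vector $\varphi\in L^2(\T;\R)$, with frequencies in
$M\le|n|<2M$, such that
\begin{equation}\label{out}
\big\langle v(\tau_0),\big(0,\varphi(x)\chi(\eta-1)\big)\big\rangle\ge c_0M^{-7/6}.
\end{equation}
\end{lem}

\begin{proof}
All constants in this proof are absolute.

{\it Step 1: an averaged model.} Consider the ordinary differential equation
\begin{equation}\label{model}
\dot q=-\Pi_1w,\qquad\dot Z=-\partial_\eta Z+N^{1/3}(q-\kappa w^3)\chi,\qquad
w=N^{1/3}\langle Z,\chi\rangle,
\end{equation}
in $\Pi_1L^2\times C^1(\T;\mathcal K)$, with initial value $v_0$. Its solution is odd in
$x$, so $q=I(\tau)\sqrt2\sin x$. The energy identity reads
$$
I^2+\|Z\|_{L^2}^2+2\int_0^\tau\kappa\|w\|_{L^4}^4=1 .
$$
Since $|\dot I|\le\|w\|_{L^4}$, H\"older's inequality gives
$1\ge I\ge1-\tau^{3/4}\ge7/8$. For each fixed $x$ we also have
$$
\tfrac12\partial_\tau\|Z\|^2=qw-\kappa w^4,\qquad
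\tfrac12\partial_\tau\|\partial_xZ\|^2
=\partial_xq\,\partial_xw-3\kappa w^2(\partial_xw)^2 .
$$
Dropping the last terms, we find
\begin{equation}\label{point}
\|Z\|\le\sqrt2N^{1/3}|\sin x|,\quad\|\partial_xZ\|\le\sqrt2N^{1/3},\quad
|w|\le\sqrt2N^{2/3}|\sin x| .
\end{equation}
In particular, the solution exists on all of $[0,\tau_1]$.

{\it Step 2: comparison with $v$.} Let $\bar v=(q,\Pi_JZ)$. The mean of
$\mathcal F(x,\bar v)$ over $x\in\T$ is
$\overline{\mathcal F}(\bar v)=(0,N^{1/3}\Pi_J[(\Pi_Jw)^3]\chi)$. Since $w$ is odd,
\eqref{point} gives $\|w-\Pi_Jw\|_\infty\le CN^{2/3}J^{-1/2}$. Therefore
$$
\|\dot{\bar v}-\mathcal A\bar v+\kappa\overline{\mathcal F}(\bar v)\|
\le CN^{7/3}J^{-1/2}\le CN^{-8}.
$$
The map $\mathcal F(x,\cdot)$ is monotone, so
$$
\frac12\frac{d}{d\tau}\|v-\bar v\|^2\le\Theta(\tau,x(\tau))+CN^{-8},\qquad
\Theta(\tau,x)=\kappa\,\langle\overline{\mathcal F}(\bar v)-\mathcal F(x,\bar v),
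v-\bar v\rangle .
$$
On the unit ball, $\mathcal F$ and its derivative in $v$ are $O(J^4)$. Hence $\dot v$ and
$\dot{\bar v}$ are $O(J^4)$, and
$$
|\Theta|\le CJ^4,\qquad|\partial_\tau\Theta|\le C(J^8+J^4\dot\kappa).
$$
The function $\Theta$ has mean zero in $x$, so it has a periodic primitive in $x$ with
the same bounds. One integration by parts gives
$|\int_0^\tau\Theta(\tau',x(\tau'))\,d\tau'|\le CJ^8/\nu\le C/J$. Thus
\begin{equation}\label{close}
\|v-\bar v\|\le CN^{-4}\quad\text{on }[0,\tau_1].
\end{equation}
As $\|\bar v\|\ge I\ge7/8$, we get $\|v(\tau_1)\|\ge3/4$.

{\it Step 3: the outgoing wave.} Let $\tau_1=\tau_0$ and
$\Sigma(x)=\langle Z(\tau_0,x),\chi(\cdot-1)\rangle$. Duhamel's formula in \eqref{model}
gives
\begin{align*}
w(\tau,x)&=N^{2/3}\int_0^\tau K(\tau-\tau')\,(q-\kappa w^3)(\tau',x)\,d\tau',\\
\Sigma(x)&=N^{1/3}\int_0^{\tau_0}K(1-\tau_0+\tau)\,(q-\kappa w^3)(\tau,x)\,d\tau .
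\end{align*}
Take $x=\xi/N$ with $0\le\xi\le1$. By \eqref{point}, $w^3=O(\xi^3/N)$. The first formula
then gives
$$
w=N^{-1/3}\big(a(\tau)\xi+O(\xi^3)\big),\qquad
a(\tau)=\sqrt2\int_0^\tau K(\tau-\tau')I(\tau')\,d\tau' .
$$
Here $\tau\le a(\tau)\le1$, because $7/8\le K,I\le1$ on $[0,\tau_0]$. The second formula
becomes
$$
\Sigma(\xi/N)=\beta_1\sin(\xi/N)-N^{-2/3}\big(\beta_3\xi^3+O(\xi^5)\big),
$$
where $|\beta_1|\le CN^{1/3}$ and, by \eqref{K},
$$
\beta_3=\int_0^{\tau_0}(\tau_0-\tau)\kappa\,a^3\,d\tau+O(J^{-1})\ge C^{-1}.
$$
Fix a sufficiently small absolute constant $\xi_0>0$ and put $h=\xi_0/N$. For large $N$
we obtain
$$
|\Sigma(2h)-2\Sigma(h)+\Sigma(0)|\ge C^{-1}N^{-2/3}.
$$
For $M=1,2,4,\dots$, let $\Sigma_M$ be the part of $\Sigma$ with frequencies
$M\le|n|<2M$. Expanding the left side in Fourier series gives
$$
\sum_M\min(1,M^2N^{-2})\,M^{1/2}\|\Sigma_M\|_{L^2}\ge C^{-1}N^{-2/3}.
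$$
Since $\|\Sigma\|_{L^2}\le1$, the terms with $M<N^{1/2}$ contribute $O(N^{-3/4})$. Since
$\|\Sigma'\|_{L^2}\le CN^{1/3}$, those with $M>N^3$ contribute $O(N^{-7/6})$. Moreover,
$$
\sum_M\min(1,M^2N^{-2})\,M^{1/2}M^{-7/6}\le CN^{-2/3}.
$$
So $\|\Sigma_M\|_{L^2}\ge2c_0M^{-7/6}$ for some $M\in[N^{1/2},N^3]$ and an absolute
$c_0\in(0,1)$. Take $\varphi=\Sigma_M/\|\Sigma_M\|_{L^2}$. Then \eqref{out} follows from
\eqref{close}, because $M^{-7/6}\ge N^{-7/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
For the first assertion, let $\Phi(\xi)=\exp(-\xi^\alpha)$ and $m_j=j$. For the second,
let $\Phi(\xi)=\xi^{-2k}$ and $m_j=m$.

{\it Step 1: the system.} Given numbers $\lambda_j\ge2$, $j\ge1$, set
\begin{gather*}
\mu_j=\Phi(\lambda_j/2)^{1/2},\qquad\eps_j=2^{-j}\lambda_j^{-m_j},\qquad
\omega_j=\mu_j^2\eps_j^{2-r},\\
N_j=\lfloor\mu_j^{-1/(198m_j)}\rfloor,\qquad J_j=N_j^{22}.
\end{gather*}
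Thus $\mu_j\le J_j^{-9m_j}\le J_j^{-9}$. On $H=\bigoplus_jX_{N_j}$ define
$A=\bigoplus A_j$, $B=\bigoplus B_j$ and $y_0=(\eps_jv_0)_j$, where
$$
A_j=\lambda_j\partial_x+\omega_j\mathcal A,\qquad
B_j=B_j^0+\mu_j\langle\cdot,\ell_0\rangle\ell_0 .
$$
Here $B_j^0$ is multiplication by $\Phi(M\lambda_j/2)$ on the subspace of frequencies
$M\le|n|<2M$, for $M=1,2,4,\dots$ So $\|B_j^0\|=\mu_j^2$ and $\|B_j\|\le2\mu_jJ_j^2$.

For $j\ge2$, the operator $B$ is bounded below on the first $j-1$ blocks by a number
$b_j\in(0,1]$ depending only on $\lambda_1,\dots,\lambda_{j-1}$. We choose the
$\lambda_j$ one after the other, so large that $N_j\ge N_0+j+1$ and, for $j\ge2$,
\begin{equation}\label{choice}
\eps_j\le\tfrac12\mu_{j-1}\eps_{j-1},\qquad
2b_j^{-2}\ln(\mu_j^{-2}\eps_j^{-2})\le\mu_j^{-1/6}.
\end{equation}
We also require that
\begin{equation}\label{div}
\eps_j\,\lambda_j^s\,N_j^{(s-7/6)/2}\longrightarrow\infty .
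\end{equation}
For the first assertion we impose $\eps_jN_j^{1/j}\ge j$, which gives \eqref{div} for all
$s>7/6$. For the second, \eqref{div} can be achieved because $m-s<k(s-7/6)/(396m)$.

Now $\|B\|\le1$ and $\|\omega_j\mathcal A\|\le1$. In block $j$, the subspace of
frequencies $M\le|n|<2M$ reduces $A$, and $M\lambda_j/2\le\Lambda\le2M\lambda_j$ on it.
This has three consequences. First, $y_0$ has the stated regularity. Second, the norm of
$B_j$ in $H_m$ is at most $2(4J_j)^m\mu_jJ_j^2$, which is bounded in $j$. Third,
$B\ge\Phi(\Lambda)$. As $\Phi$ is convex and decreasing, Jensen's inequality then gives
\eqref{obs} with $T=\delta=1$.

Let $y=(y_j)_j$ solve \eqref{loop}. Each $\|y_j\|$ is nonincreasing, and $y(t)\to0$ by
Theorem \ref{pos}. In Steps 2--4 we fix a large $j$ and drop it from the parameters;
constants do not depend on $j$. By \eqref{choice},
$\sum_{i>j}\|y_i\|^2\le\mu^2\eps^2$.

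{\it Step 2: the earlier blocks die out first.} Let $E_-=\sum_{i<j}\|y_i\|^2$, and let
$t_1$ be the first time at which $E_-=\mu^{3/2}\eps^2$. On $[0,t_1]$ we have
$$
E_-'\le-2bgE_-,\qquad
g\ge\frac{bE_-}{(E_-+2\eps^2)^{r/2}}\ge\frac b3\,\mu^{3/2}\eps^{2-r}.
$$
Since $E_-(0)\le1$, the first inequality gives
$\int_0^{t_1}g\le(2b)^{-1}\ln(\mu^{-2}\eps^{-2})$. The second one and \eqref{choice} then
give
$$
\int_0^{t_1}g\le\mu^{-1/6},\qquad\omega t_1\le\mu^{1/3}.
$$
Put $t=t_1+\tau/\omega$ and $v(\tau)=\eps^{-1}e^{-\lambda t\partial_x}y_j(t)$. Then
$\|v\|\le1$, $v=v_0$ at $t=0$, and
\begin{equation}\label{rot}
\dot v=\mathcal Av-\frac g\omega\big(\mu\langle v,\ell_{\lambda t}\rangle
\ell_{\lambda t}+B_j^0v\big).
\end{equation}
Integrating from $t=0$ to $t=t_1$, we find
$$
\|v(0)-v_0\|\le2J\mu^{1/3}+2J^2\mu^{5/6}\le J^{-1}.
$$

{\it Step 3: conversion.} For $\tau\ge0$ we have $\|y\|^2\le2\eps^2$ and
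$$
\langle By,y\rangle=\mu\eps^2\big(\langle v,\ell_{\lambda t}\rangle^2+\vartheta\big),
\qquad0\le\vartheta\le3\mu^{1/2}.
$$
Let $\kappa(\tau)=(\eps/\|y(t)\|)^r$. This function is nondecreasing and at least $1/2$,
and $g\mu/\omega=\kappa(\langle v,\ell_{\lambda t}\rangle^2+\vartheta)$. As long as
$\|v\|\ge1/2$, we have $\kappa\le4$, and \eqref{rot} gives
$$
\|\dot v-\mathcal Av+\kappa\mathcal F(\lambda t,v)\|\le CJ^2\mu^{1/2}\le J^{-1}.
$$
So Lemma \ref{conv} applies, with $\nu=\lambda/\omega\ge J^9$. Its first conclusion shows
that $\|v\|$ cannot reach $1/2$ on $[0,\tau_0]$. Its second conclusion then provides $M$
and $\varphi$. Put
$$
t_2=t_1+\tau_0/\omega,\qquad\rho=\tfrac14c_0\,\eps M^{-7/6}.
$$

{\it Step 4: the harmonics persist.} Let $t_3>t_2$ be a time at which $\|y(t_3)\|=\rho$.
We claim that
\begin{equation}\label{long}
\Phi(M\lambda/2)\int_0^{t_3}g\,dt\ge1 .
\end{equation}
Since $M\ge2$, the function
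$$
\zeta(t)=\big(0,\ \varphi(x+\lambda t)\,\chi(\eta-1-\omega(t-t_2))\big)
$$
solves $\zeta'=A_j\zeta$, and $\|\zeta\|\le1$. Let $\gamma=\langle y_j,\zeta\rangle$. By
\eqref{out}, $\gamma(t_2)\ge4\rho$. Moreover,
\begin{equation}\label{gamma}
\gamma'=-\Phi(M\lambda/2)\,g\,\gamma
-\mu g\,\langle y_j,\ell_0\rangle\langle\zeta,\ell_0\rangle .
\end{equation}
We have $|\langle y_j,\ell_0\rangle|\le J\eps$. Since $\|\varphi\|_\infty\le(2M)^{1/2}$,
we also have $|\langle\zeta,\ell_0\rangle|\le CN^2|K(1+\omega(t-t_2))|$. By \eqref{K} and
\eqref{gain},
$$
\int_{t_2}^\infty\langle\zeta,\ell_0\rangle^2dt\le\frac{CN^4}{\omega J^3},\qquad
\int_{t_2}^{t_3}g^2dt\le\int_\rho^{2\eps}u^{1-r}du\le C\eps^{2-r}\ln N .
$$
So the $L^1(t_2,t_3)$ norm of the last term in \eqref{gamma} is at most
$$
C\eps N^2J^{-1/2}(\ln N)^{1/2}\le C\eps N^{-8}\le\rho/4 .
$$
If \eqref{long} failed, we would get $\gamma(t_3)\ge4\rho/e-\rho/4>\rho=\|y(t_3)\|$,
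which is impossible.

{\it Step 5: conclusion.} Suppose that $\|y(t)\|\le C\mathcal R_s(t)$ for all $t$.

In case (E), this gives $t_3\le\exp(C\rho^{-\alpha/s})$. Since $g\le1$, the same bound
holds for $\int_0^{t_3}g$.

In case (P), the time interval on which $u\le\|y\|\le2u$ has length at most
$Cu^{-(2-r)-4k/s}$. On this interval $\int g^2\le Cu^{2-r}$ by \eqref{gain}, and hence
$\int g\le Cu^{-2k/s}$. Summing over $u=2^n\rho$ gives $\int_0^{t_3}g\le C\rho^{-2k/s}$.

In both cases \eqref{long} implies $M\lambda\le C\rho^{-1/s}$, that is,
$\eps\lambda^sM^{s-7/6}\le C$, with $C$ independent of $j$. As $M\ge N^{1/2}$, this
contradicts \eqref{div}. The first part of \eqref{fail} is proved.

By Lemma \ref{decay}, $[y(t)]_s$ is unbounded. So is $\|y(t)\|_s$, because $B$ is bounded
on $H_s$ and therefore $[y]_s\le C\|y\|_s$.
\end{proof}

\section{Some applications}

In this section $\Omega\subset\R^d$ is a smooth bounded connected domain, and $a\ge0$ is
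a Lipschitz function on $\overline\Omega$ with $a\not\equiv0$. We fix a ball
$\mathcal O\subset\Omega$ on which $\inf a>0$. No geometric control condition is assumed.

\subsection{The bilinear wave equation}

Let $H=H_0^1(\Omega)\times L^2(\Omega)$, $A(u,v)=(v,\Delta u)$ and $B(u,v)=(0,av)$. Then
\eqref{loop} reads
\begin{equation}\label{wave}
u_{tt}-\Delta u+\frac{\int_\Omega a|u_t|^2dx}{\|(u,u_t)\|_H^r}\,a\,u_t=0,\qquad
u|_{\partial\Omega}=0 .
\end{equation}
Here $H_{7/6}=(H^{13/6}\cap H_0^1)\times(H^{7/6}\cap H_0^1)$ and
$B\in\mathcal L(H_1,H_{1/6})$. The observability inequality is known, and we only put it
in the required form.

\begin{prop}
Inequality \eqref{obs} holds with {\rm(E)} and $\alpha=1$.
\end{prop}

\begin{proof}
By \cite[Theorem 1.1]{LL}, there are $T,C,\mu_0>0$ such that every free Dirichlet wave
$u$ of finite energy satisfies, for $\mu\ge\mu_0$,
$$
\|(u,u_t)(0)\|_{L^2\times H^{-1}}\le Ce^{C\mu}\|u\|_{L^2(0,T;H^1(\mathcal O))}
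+\mu^{-1}\|(u,u_t)(0)\|_{H^1\times L^2}.
$$
Let $\|z\|=1$, $\eps=1/\|z\|_1$ and $z_\eps=\eps^{-1}\int_0^\eps S(t)z\,dt$. Then
$\|z_\eps\|\ge1/2$, $\|z_\eps\|_1\le\eps^{-1}$ and $\|z_\eps\|_2\le3\eps^{-2}$. Apply the
inequality to the second component $u$ of $S(t)z_\eps$, with $\mu$ a large multiple of
$1/\eps$, so that the last term is absorbed. By interpolation,
$$
\|u\|^4_{L^2(0,T;H^1(\mathcal O))}\le C\eps^{-4}\|u\|^2_{L^2((0,T)\times\mathcal O)}
\le C\eps^{-4}\int_0^{T+1}\langle BS(t)z,S(t)z\rangle\,dt ,
$$
and the claim follows.
\end{proof}

Theorem \ref{pos} now gives the following result.

\begin{thm}
Let $r\in[0,2]$. The solution of \eqref{wave} with nonzero data in
$(H^{13/6}\cap H_0^1)\times(H^{7/6}\cap H_0^1)$ stays bounded in this space, and
$$
\|(u(t),u_t(t))\|_H^2=O\big((\ln t)^{-7/3}\big)\quad\text{as }t\to\infty .
$$
\end{thm}

\subsection{The bilinear Schr\"odinger equation}

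Let $H=L^2(\Omega;\mathbb C)$, $A=i\Delta$ with Dirichlet conditions, and $Bu=au$. The
closed loop is
\begin{equation}\label{schr}
u_t-i\Delta u+\frac{\int_\Omega a|u|^2dx}{\|u\|_{L^2}^r}\,a\,u=0,\qquad
u|_{\partial\Omega}=0 .
\end{equation}
Now $H_{7/6}=H^{7/3}\cap H_0^1$, and again $B\in\mathcal L(H_1,H_{1/6})$.

\begin{prop}
Inequality \eqref{obs} holds with {\rm(E)} and $\alpha=1/2$.
\end{prop}

\begin{proof}
We use the Lebeau--Robbiano spectral inequality (see \cite{LZ}): if $f$ is a sum of
Dirichlet eigenfunctions with eigenvalues at most $\mu$, then
$\|f\|\le Ce^{C\sqrt\mu}\|f\|_{L^2(\mathcal O)}$.

Take a Gevrey function $\varrho$ supported in $[-1,1]$, with $\varrho(0)=1$ and
$|\hat\varrho(\xi)|\le Ce^{-2|\xi|^{2/3}}$. Let
$\varrho_\mu(t)=\varrho(t)\sin(2\mu t)/(\pi t)$. Up to an error $O(e^{-\mu^{2/3}})$, the
Fourier transform of $\varrho_\mu$ equals $1$ on $[-\mu,\mu]$ and $0$ outside
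$[-3\mu,3\mu]$.

Let $\|z\|=1$, let $\mu$ be a large multiple of $\|z\|_1$, and put
$z_\mu=\int\varrho_\mu(t)S(t+1)z\,dt$. The part of $z_\mu$ with eigenvalues at most
$3\mu$ has norm at least $1/2$, and the remainder is $O(e^{-\mu^{2/3}})$. Hence
$$
1\le Ce^{C\sqrt\mu}\|z_\mu\|_{L^2(\mathcal O)}
\le C\mu\,e^{C\sqrt\mu}\|S(\cdot)z\|_{L^2((0,2)\times\mathcal O)} .
$$
This proves the claim with $T=2$.
\end{proof}

We apply Theorem \ref{pos} once more.

\begin{thm}
Let $r\in[0,2]$. The solution of \eqref{schr} with nonzero datum in $H^{7/3}\cap H_0^1$
stays bounded in this space, and
$$
\|u(t)\|_{L^2}^2=O\big((\ln t)^{-14/3}\big)\quad\text{as }t\to\infty .
$$
\end{thm}

\begin{thebibliography}{99}

\bibitem{ABE} K. Ammari, A. Bchatnia and K. El Mufti, Stabilization of the nonlinear
damped wave equation via linear weak observability, {\it NoDEA Nonlinear Differential
Equations Appl.} 23 (2016), Art. 6.

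\bibitem{AO} K. Ammari and M. Ouzahra, Feedback stabilization for a bilinear control
system under weak observability inequalities, {\it Automatica} 113 (2020);
arXiv:1906.11952.

\bibitem{AT} K. Ammari and M. Tucsnak, Stabilization of second order evolution equations
by a class of unbounded feedbacks, {\it ESAIM Control Optim. Calc. Var.} 6 (2001),
361--386.

\bibitem{BS} J. M. Ball and M. Slemrod, Feedback stabilization of distributed semilinear
control systems, {\it Appl. Math. Optim.} 5 (1979), 169--179.

\bibitem{Be} L. Berrahmoune, Stabilization and decay estimate for distributed bilinear
systems, {\it Systems Control Lett.} 36 (1999), 167--171.

\bibitem{CPSST} R. Chill, L. Paunonen, D. Seifert, R. Stahn and Yu. Tomilov, Non-uniform
stability of damped contraction semigroups, {\it Anal. PDE} 16 (2023), 1089--1132.

\bibitem{LL} C. Laurent and M. L\'eautaud, Quantitative unique continuation for operators
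with partially analytic coefficients. Application to approximate control for waves,
{\it J. Eur. Math. Soc.} 21 (2019), 957--1069; quoted from arXiv:1506.04254.

\bibitem{LZ} G. Lebeau and E. Zuazua, Null-controllability of a system of linear
thermoelasticity, {\it Arch. Rational Mech. Anal.} 141 (1998), 297--329.

\bibitem{LS} D. Li and Y. Sire, Remarks on the Bernstein inequality for higher order
operators and related results, arXiv:2109.07952.

\bibitem{Ou} M. Ouzahra, Exponential and weak stabilization of constrained bilinear
systems, {\it SIAM J. Control Optim.} 48 (2010), 3962--3974.

\bibitem{Pa} C. H. Page, Frequency conversion with positive nonlinear resistors,
{\it J. Res. Nat. Bur. Standards} 56 (1956), 179--182.

\bibitem{PS} L. Paunonen and D. Seifert, Polynomial stability of non-linearly damped
contraction semigroups, arXiv:2509.04275.

\bibitem{Pz} A. Pazy, {\it Semigroups of Linear Operators and Applications to Partial
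Differential Equations}, Springer, New York, 1983.

\end{thebibliography}

\end{document}
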